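# Symmetry Breaking for the Fréchet Mean (or Median) of Unlabeled Erdős–Rényi Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the mean of a random graph keep the symmetries of the model once the vertex labels are forgotten? With labels it does: Meyer proved that the Fréchet mean for the Hamming distance is obtained by thresholding the edge probabilities at $1/2$. For $\mathcal G(n,p)$ with $p<1/2$, this is the empty graph. We prove that the opposite happens without labels. For fixed $p<1/2$ and large $n$, every Fréchet mean or median has a trivial automorphism group, and it takes order $\log n$ edge flips to create an automorphism. Its number of edges is
$$\frac{\log n!}{(1-2p)\log\frac{1-p}{p}}+O(n^{1/2-c}).$$
The proof determines the smallest expected edit distance from a fixed graph to $\mathcal G(n,p)$, a quantity of order $n^2$, up to an additive error $O(n^{-c})$. For stochastic block models, we find the leading correction to the labeled optimum, and show that the mean is $\Theta(n\log n)$ flips away from the thresholded graph.

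*Keywords:* Fréchet mean; Fréchet median; unlabeled networks; asymmetric graphs.

## 1 Introduction

The Fréchet mean summarizes a random network by a single network. Meyer [15] computed it for the inhomogeneous Erdős–Rényi graph $\mathcal G(n,\mathbf P)$, in which each pair $ij$ is an edge independently with probability $p_{ij}$. For the Hamming distance, the thresholded graph
$$T=\{ij:\ p_{ij}>1/2\}$$
is both a mean and a median. It loses much of the information in $\mathbf P$, but every symmetry of $\mathbf P$ is a symmetry of $T$.

Networks are often observed without labels, and are then compared after an optimal alignment [13]. We identify a graph on $[n]=\{1,\dots,n\}$ with its edge set, and write $\sigma B$ for the image of $B$ under a permutation $\sigma$ of $[n]$.

**Definition 1.** The edit distance between two graphs on $[n]$ is
$$d(B,G)=\min_{\sigma}|\sigma B\,\triangle\, G|.$$

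**Definition 2.** The Fréchet functions of a random graph $G$ are
$$F_1(B)=\mathbb E\,d(B,G),\qquad F_2(B)=\mathbb E\,d(B,G)^2 .$$
An unlabeled Fréchet median is a minimizer of $F_1$ over all graphs on $[n]$. An unlabeled Fréchet mean is a minimizer of $F_2$.

Minimizers need not be unique, and our results apply to all of them. We measure their lack of symmetry as Erdős and Rényi did [3].

**Definition 3.** The asymmetry $\operatorname{asym}(B)$ is the least value of $|B\triangle B'|$ over graphs $B'$ that have a nontrivial automorphism.

Feng, Tang and Hu [5] recently found the labeled mean of $\mathcal G(n,p)$ for the Frobenius distance between Laplacians. For unlabeled weighted networks, Kolaczyk et al. [13] gave conditions for uniqueness of the mean, and limit theorems. On quotients of manifolds, Huckemann [9] showed that, under suitable hypotheses, means avoid the points with extra symmetry. There is no such general principle for the edit distance: a random graph that is empty with probability above $1/2$ has the empty graph as its only median.

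The closest probabilistic work concerns the maximal overlap of two independent random graphs. The order of the excess overlap was found by Bollobás and Scott [1] and by Ma, Naves and Sudakov [14]. First-order asymptotics were obtained by Du, Gong and Huang [2] for a wide range of vanishing densities, and by Zhu [19] for bounded average degree. Our question needs two further steps. One of the graphs must be optimized over all graphs. Moreover, an automorphism of order two only halves the number of alignments, so the Fréchet function must be controlled to constant order.

### 1.1 Our main contributions

Theorem 1 shows that every unlabeled mean or median of $\mathcal G(n,p)$ is asymmetric. It also gives the number of edges to within $o(\sqrt n)$, and the minimum of $F_1$ to within $o(1)$. Theorem 2 bounds the effect of forgetting the labels for an inhomogeneous matrix $\mathbf P$, and shows that the bound is asymptotically attained for stochastic block models.

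## 2 Main Results

Logarithms are natural. We put $N=\binom n2$ and $L=\log n!$, and denote Euler's constant by $\gamma$.

### 2.1 The unlabeled Fréchet mean and median of $\mathcal G(n,p)$

Fix $0<p<1/2$; the case $p>1/2$ follows by taking complements. Define
$$q=1-p,\qquad \theta=1-2p,\qquad \lambda=\log\frac qp,\qquad M_*=\frac{L}{\theta\lambda},$$
and
$$g_n=\frac1\lambda\left[L-\frac{L^2}{2\lambda^2pqN}-\frac12\log\frac{2\pi\theta L}{\lambda pq}+\gamma\right].\tag{1}$$

**Theorem 1.** *There is $c=c(p)>0$ such that, for all large $n$, every unlabeled Fréchet mean or median $B$ of $\mathcal G(n,p)$ satisfies*

1. $\operatorname{asym}(B)\ge c\log n$; *in particular $\operatorname{Aut}(B)$ is trivial;*
2. $|B|=M_*+O(n^{1/2-c})$;
3. $F_1(B)=Np-g_n+O(n^{-c})$.

*Proof.* See Section 4.5. ∎

Isolating two vertices creates an automorphism, and the average degree of $B$ is $O(\log n)$. The order $\log n$ in part 1 is therefore optimal. For the same reason, all but at most one of the vertices have degree at least $(c/2)\log n$.

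**Corollary 1.** *Fix a large $n$ and draw independent graphs from $\mathcal G(n,p)$. Almost surely, once the sample is large enough, every unlabeled sample Fréchet mean or median satisfies the conclusions of Theorem 1.*

Indeed, there are finitely many candidates, so by the strong law of large numbers every empirical minimizer is eventually a population minimizer.

### 2.2 The unlabeled Fréchet mean and median of $\mathcal G(n,\mathbf P)$

Suppose that $p_{ij}\in(0,1)\setminus\{1/2\}$ for $i\ne j$. Put
$$\lambda_{ij}=\Big|\log\frac{p_{ij}}{1-p_{ij}}\Big|,\qquad \lambda_i=\min_{j\ne i}\lambda_{ij},\qquad \lambda_{\max}=\max_{i\neq j}\lambda_{ij}.$$
Let $F_H=\sum_{i<j}\min(p_{ij},1-p_{ij})$ be the expected Hamming distance to $T$.

**Theorem 2.** *For every $n\ge2$ and every graph $B$,*
$$F_1(B)\ \ge\ F_H-\log n\sum_{i=1}^n\frac1{\lambda_i}+\frac{\log|\operatorname{Aut}(B)|}{\lambda_{\max}}.\tag{2}$$
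*Suppose further that $\mathbf P$ is a stochastic block model with a fixed number of blocks, each of size $\Theta(n)$, and fixed connection probabilities. Then every unlabeled mean or median $B$ satisfies*
$$F_1(B)=F_H-(1+o(1))\log n\sum_{i=1}^n\frac1{\lambda_i},$$
*as well as $d(B,T)=\Theta(n\log n)$ and $\log|\operatorname{Aut}(B)|=o(n\log n)$.*

*Proof.* See Section 4.6. ∎

By comparison, $\log|\operatorname{Aut}(T)|\sim n\log n$ for a block model.

## 3 Discussion and Conclusion

The labeled mean omits structure that is present in the model [15]. Our results show that the unlabeled mean also displays structure that is absent from it. All vertices of $\mathcal G(n,p)$ play the same role, yet no two vertices of its mean do. Corollary 1 shows that more data does not remove this effect. Theorem 2 shows that, even in a well-separated block model, thresholding the correctly aligned edge probabilities misses the unlabeled mean by order $\log n$ flips per vertex.

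Each term of (1) has a separate origin. The first counts the alignments. The second comes from the fluctuation of the number of edges of $G$, which affects all alignments together. The third is the prefactor of a binomial tail, with a rounding correction. The last is the mean of a Gumbel variable. A nontrivial automorphism costs a constant, and the error term is small enough to detect it.

We do not identify the isomorphism type of the mean, and do not know whether it is nearly regular. For block models we prove only the stated bound on $|\operatorname{Aut}(B)|$; whether this group is trivial remains open.

## 4 Proofs of the main results

In Sections 4.1–4.5, $G\sim\mathcal G(n,p)$ and $n$ is large. Constants may depend on $p$, and $\tilde O$ hides powers of $\log n$. All estimates are uniform in the other variables.

### 4.1 The Fréchet functions for the edit distance

Let $x_e=1$ if $e\in G$, and $x_e=-1$ otherwise. Put
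$$S_H=\sum_{e\in H}x_e,\qquad X_B=\max_\sigma S_{\sigma B}.$$
Then $d(B,G)=|G|-X_B$, so that $F_1(B)=Np-\mathbb EX_B$. We write $M=|B|$ throughout.

We have $\mathbb Ee^{\lambda x_e}=1$, and tilting by $e^{\lambda x_e}$ changes the edge probability from $p$ to $q$. In particular,
$$\mathbb P(S_H\ge t)\le e^{-\lambda t}.\tag{3}$$
We also use $w=\mathbb Ee^{2\lambda x_e}=1+\theta^2/(pq)$.

**Lemma 1.** *Let $S,S'$ each be a sum of $M$ variables from a family of independent copies of $x_e$, with exactly $\rho M$ summands in common. Then*
$$\mathbb P(S\ge t,\ S'\ge t)\le \exp\Big(-\frac{2\lambda t}{1+\rho}\Big).\tag{4}$$
*Moreover, for every graph $B$,*
$$\mathbb EX_B\le \frac L\lambda-\theta\big(\sqrt M-\sqrt{M_*}\big)^2.\tag{5}$$

*Proof.* Let
$$\Lambda(u)=\log\mathbb Ee^{ux_e}=\log\cosh(u-\lambda/2)-\log\cosh(\lambda/2).$$
The function $z\mapsto\log\cosh\sqrt z$ is concave, with derivative $\theta/\lambda$ at $z=\lambda^2/4$. Hence
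$$\Lambda(u)\le(\theta/\lambda)\,u(u-\lambda),$$
which is the Kearns–Saul inequality [12].

For $u=\lambda/(1+\rho)$ it gives $\rho\Lambda(2u)+2(1-\rho)\Lambda(u)\le0$. Thus $\mathbb Ee^{u(S+S')}\le1$, and (4) follows.

For $u>0$, Jensen's inequality gives $u\,\mathbb EX_B\le L+M\Lambda(u)$. Therefore $\mathbb EX_B\le L/u+\theta Mu/\lambda-\theta M$, and minimizing over $u$ yields (5). ∎

The function $X_B$ is convex and $\sqrt M$-Lipschitz in $(x_e)$. Talagrand's inequality [18] gives
$$\mathbb P(|X_B-\operatorname{med}X_B|\ge u)\le4e^{-u^2/(16M)}.\tag{6}$$
In particular, $\operatorname{var}X_B=O(M)$.

Call $B$ *admissible* if $|M-M_*|\le\sqrt n\log^2n$. Since $g_n=L/\lambda-O(\log^2n)$, inequality (5) shows that
$$\mathbb EX_B\le g_n-\Omega(\log^3n)\quad\text{if $B$ is not admissible.}\tag{7}$$

### 4.2 Conditioning on most of the edge count

In this section $B$ is admissible. Fluctuations of an edge count can defeat the second moment method, and conditioning on that count is a known remedy [10, 17]. Conditioning on $|G|$ would, however, destroy the positive correlation of increasing events. We therefore leave a small random set of pairs out of the count.

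Let $R$ be a uniform set of $\lfloor n^{5/4}\rfloor$ pairs, independent of $G$. Let $\mathcal F$ be the sigma-field generated by $R$ and $G\setminus R$, and put
$$\xi=\frac{|G\setminus R|-(N-|R|)p}{\sqrt{(N-|R|)pq}}.$$
Write $\mathbb P_\xi$ and $\mathbb E_\xi$ for conditioning on $\xi$. We only condition on values with $|\xi|\le\log n$; the others have total probability $e^{-\Omega(\log^2n)}$. Under $\mathbb P_\xi$, the law of $G$ is invariant under all permutations of the $N$ pairs, and $|G|=Np+O(n^{5/4})$ surely.

Stirling's formula gives, for integers $j=mp+z\sqrt{mpq}$ with $|z|\le m^{1/10}$,
$$\mathbb P(\operatorname{Bin}(m,p)=j)=\frac{1}{\sqrt{2\pi mpq}}\exp\Big(-\frac{z^2}2+O\Big(\frac{|z|+|z|^3}{\sqrt m}+\frac1m\Big)\Big),\tag{8}$$
and likewise with $p$ and $q$ exchanged. Each value of $\xi$ under consideration thus has probability at least $e^{-\log^2n}$, so
$$\mathbb P_\xi(\,\cdot\,)\le e^{\log^2n}\,\mathbb P(\,\cdot\,).\tag{9}$$

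Define
$$\beta=\frac{\theta M_*}{\sqrt{Npq}}=\Theta(\log n),\qquad D=\frac{\theta^2(M-M_*)^2}{8pqM_*}=O(\log^3n),$$
$$\Gamma=L-\frac{\beta^2}2+\log\frac{q^2}{\theta}-\frac12\log(2\pi pqM_*).$$
Then (1) reads $g_n=(\Gamma+\gamma)/\lambda-1$.

Let $I$ be the set of $t\in M+2\mathbb Z$ with $|t-L/\lambda|\le\log^4n$, and let $t_0=\min I$. For $t\in I$, put
$$A_\sigma=\{S_{\sigma B}\ge t\},\qquad y=\exp(\Gamma-D+\beta\xi-\lambda t).$$

**Lemma 2.** *Let $r_B=n^{-3/4}+|M-M_*|/n$. For $t\in I$,*
$$\mathbb P_\xi(A_\sigma)=(1+\tilde O(r_B))\,\frac y{n!}.\tag{10}$$
*If $M=\lfloor M_*\rfloor$ and $m=|B\cap\sigma B|\le3\log^3n$, then*
$$\mathbb P_\xi(A_{\rm id}\cap A_\sigma)\le(1+\tilde O(n^{-3/4}))\,w^me^{-\beta^2}\Big(\frac y{n!}\Big)^2.\tag{11}$$

*Proof.* Let $E$ be a set of at most $2M$ pairs, let $\omega\subseteq E$, and put $b=(|\omega|-p|E|)/\sqrt{Npq}=O(\log n)$. We first show that
$$\mathbb P_\xi(G\cap E=\omega)=\mathbb P(G\cap E=\omega)\exp\big(b\xi-b^2/2+\tilde O(n^{-3/4})\big).\tag{12}$$
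By the Chernoff bound for the hypergeometric law [11, Chapter 2], $|E\cap R|\le n^{1/4}\log^2n$ except with probability $e^{-n^{1/4}}$. Fix such an $R$, and condition on $G\cap E=\omega$. The prescribed value of $\xi$ occurs exactly when the binomial variable $|G\setminus(R\cup E)|$ takes one particular value, whose standardization is $\xi-b+\tilde O(n^{-3/4})$. Bayes' formula and (8) now give (12). The exceptional sets $R$ add at most $e^{\log^2n-n^{1/4}}$ to the ratio of the two probabilities, which is negligible.

For (10), let $s\in M+2\mathbb Z$ and $t\le s\le t+\log^4n$. Tilting and (8) give
$$\mathbb P(S_{\sigma B}=s)=e^{-\lambda s}\,\mathbb P\Big(\operatorname{Bin}(M,q)=\frac{M+s}2\Big)=\frac{e^{-\lambda s-D+\tilde O(r_B)}}{\sqrt{2\pi pqM_*}}.$$
Here we used $s=\theta M_*+O(\log^4n)$. On this event, with $E=\sigma B$,
$$b=\frac{s+\theta M}{2\sqrt{Npq}}=\beta+\tilde O(r_B).$$
Apply (12) and sum over $s$, using $(1-e^{-2\lambda})^{-1}=q^2/\theta$. By (3) and (9), larger values of $s$ contribute at most $\exp(\log^2n-\lambda t-\lambda\log^4n)$. This is negligible, because $y/n!=\exp(-\lambda t+O(\log^3n))$.

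For (11), tilt by $e^{\lambda(S_B+S_{\sigma B})}$, whose mean is $w^m$, and condition on the $m$ common pairs. The remaining edge counts are independent $\operatorname{Bin}(M-m,q)$ variables. Bounding their point probabilities by the value at the mode gives
$$\mathbb P(S_B=s,\ S_{\sigma B}=s')\le(1+\tilde O(1/n))\frac{w^me^{-\lambda(s+s')}}{2\pi pqM_*}.$$
If $s,s'\in[t,t+\log^4n]$ and $E=B\cup\sigma B$, then $b=2\beta+\tilde O(1/n)$. Apply (12) and sum over $s,s'$. By Markov's inequality and (9), the other values contribute at most $w^m\exp(\log^2n-2\lambda t-\lambda\log^4n)$, which is again negligible. ∎

The next lemma obtains a Poisson estimate from two moments. The covariance bound in its proof is of the type used by Newman [16] for associated variables.

**Lemma 3.** *Let $Z$ count how many of the increasing events $C_1,\dots,C_k$ of $G$ occur. Put $\nu=\mathbb E_\xi Z$, $a_i=\mathbb P(C_i\mid\mathcal F)$ and $\kappa=\mathbb E_\xi\sum_i a_i^2$. Then*
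$$e^{-\nu}-\kappa\ \le\ \mathbb P_\xi(Z=0)\ \le\ e^{-\nu}+\tfrac12\big(\mathbb E_\xi[Z(Z-1)]-\nu^2+\kappa\big).$$
*For the family $(A_\sigma)$ with $t\in I$, we have $\kappa\le e^{-n^{1/5}}$.*

*Proof.* Given $\mathcal F$, the remaining edges are independent. By Harris' inequality [7], increasing functions then have nonnegative covariance. Writing $\bar Z=\sum a_i$, we get
$$\mathbb P(Z=0\mid\mathcal F)\ge\prod_i(1-a_i)\ge e^{-\bar Z}-\sum_i a_i^2.$$
Since $\xi$ is $\mathcal F$-measurable, Jensen's inequality gives the lower bound.

The function $\sum_{i<j}1_{C_i}-1_{\cup_{i<j}C_i}$ is increasing. Hence, given $\mathcal F$,
$$\operatorname{cov}(1_{\cup_{i<j}C_i},1_{C_j})\le\sum_{i<j}\operatorname{cov}(1_{C_i},1_{C_j}).$$
Adding the events one at a time, we obtain
$$\begin{aligned}\mathbb P(Z=0\mid\mathcal F)&\le\prod_i(1-a_i)+\sum_{i<j}\operatorname{cov}(1_{C_i},1_{C_j}\mid\mathcal F)\\&\le e^{-\bar Z}+\tfrac12\Big(\mathbb E[Z(Z-1)\mid\mathcal F]-\bar Z^2+\sum_i a_i^2\Big).\end{aligned}$$
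Taylor's formula gives $\mathbb E_\xi e^{-\bar Z}\le e^{-\nu}+\frac12(\mathbb E_\xi\bar Z^2-\nu^2)$, and the upper bound follows.

Finally, $\mathbb P(A_\sigma\mid\mathcal F)^2$ is the conditional probability that $A_\sigma$ holds both before and after the pairs of $R$ are resampled. Given $R$, the two sums share $M-j$ terms, where $j=|\sigma B\cap R|$. By (4), both reach $t$ with probability at most $\exp(-\lambda t-\lambda tj/(2M))$.

Here $t/M\to\theta$. Also $\mathbb Ej=\Theta(n^{1/4}\log n)$, so $\mathbb P(j<n^{1/4})\le e^{-n^{1/4}}$. By (9),
$$\kappa\le\exp\big(\log^2n+L-\lambda t-\Omega(n^{1/4})\big)\le e^{-n^{1/5}}.\qquad∎$$

**Lemma 4.** *We have*
$$\mathbb EX_B=t_0+2\sum_{t\in I,\,t>t_0}\mathbb P(X_B\ge t)-\mathbb E(t_0-X_B)_++O(1/n).\tag{13}$$
*For every $\Gamma'=L+O(\log^3n)$,*
$$t_0+2\sum_{t\in I,\,t>t_0}\mathbb E\big[1-\exp(-e^{\Gamma'+\beta\xi-\lambda t})\big]=\frac{\Gamma'+\gamma}\lambda-1+\tilde O(1/n).\tag{14}$$

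*Proof.* The variable $X_B$ takes values in $M+2\mathbb Z$, and $\mathbb P(X_B\ge t)\le e^{L-\lambda t}$ by (3). This gives (13).

Each integrand in (14) is monotone in $\xi$, with values in $[0,1]$. By the Berry–Esseen theorem, replacing $\xi$ by a standard normal variable $\zeta$ changes each term by $O(1/n)$. The term then equals $\mathbb P(V\ge t)$, where $V=(\Gamma'+\beta\zeta+Y)/\lambda$ and $Y$ is an independent standard Gumbel variable.

The tails of $V$ beyond the ends of $I$ contribute $O(1/n)$. Up to $\tilde O(1/n)$, the left side of (14) is therefore the mean of $V$ rounded down to $M+2\mathbb Z$. By Poisson summation, the density of $\beta\zeta/\lambda$ modulo $2$ is $\frac12+O(e^{-\Omega(\beta^2)})$, and so the same holds for $V$. Rounding thus lowers the mean by $1+O(1/n)$. Since $\mathbb EY=\gamma$, (14) follows. ∎

### 4.3 The cost of a symmetry

**Lemma 5.** *Every admissible $B$ satisfies*
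$$\mathbb EX_B\le g_n-\frac1\lambda\Big(D+\frac13(p/2)^{\operatorname{asym}(B)}\Big)+\tilde O(n^{-1/2}).$$

*Proof.* Let $\tau\ne\mathrm{id}$ be an automorphism of a graph at Hamming distance $\operatorname{asym}(B)$ from $B$. Then
$$\ell:=|\tau B\setminus B|=\tfrac12|\tau B\triangle B|\le\operatorname{asym}(B).$$
The cycles of the map $\sigma\mapsto\sigma\tau$ have length at least two. We can therefore choose at least $n!/3$ disjoint couples $\{\sigma,\sigma\tau\}$.

If the $\ell$ pairs of $\sigma\tau B\setminus\sigma B$ all belong to $G$, then $S_{\sigma\tau B}\ge S_{\sigma B}$. Under $\mathbb P_\xi$, given $|G|$ and $G\cap\sigma B$, the rest of $G$ is a uniform set of $Np+O(n^{5/4})$ pairs outside $\sigma B$. As $\ell\le M=o(N)$, it follows that
$$\mathbb P_\xi(A_{\sigma\tau}\mid A_\sigma)\ge(p/2)^\ell.$$

In the family $(A_\sigma)$, replace the two events of each couple by their union. This at most doubles $\kappa$. With $h=\frac13(p/2)^{\operatorname{asym}(B)}$, estimate (10) shows that the new family has
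$$\nu\le(1+\tilde O(n^{-1/2}))(1-h)y.$$
The lower bound in Lemma 3 now gives
$$\mathbb P_\xi(X_B\ge t)\le1-e^{-(1-h)y}+\tilde O(n^{-1/2})\qquad(t\in I).$$
Average over $\xi$, apply Lemma 4 with $\Gamma'=\Gamma-D+\log(1-h)$, and use $\log(1-h)\le-h$. ∎

### 4.4 A nearly optimal graph

We now construct a graph with $M=\lfloor M_*\rfloor$ edges for which $\mathbb EX_B$ reaches $g_n-o(1)$. Its average degree is $\bar d=2M/n\sim2\log n/(\theta\lambda)$.

Write $e(U)$ for the number of edges of $B$ inside $U$, and $n_\sigma$ for the number of vertices moved by $\sigma$. At most $n^s$ permutations have $n_\sigma=s$.

**Lemma 6.** *For every $\eta>0$ there is $\varepsilon\in(0,1/2)$ such that, for large $n$, some graph $B$ with $M$ edges has the following properties.*

*(a) Its minimum degree is at least $(1-o(1))\bar d$, and its maximum degree is $\Delta=O(\log n)$.*

*(b) $e(U)\le3|U|$ if $|U|\le\sqrt n$, and $e(U)\le\eta|U|\log n$ if $|U|\le\varepsilon n$.*

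*(c) $e(U)\le(|U|^2/n^2+o(1))M$ for all $U$.*

*(d) For every $\sigma$, at most $7n_\sigma$ edges $e\in B$ contain a moved vertex and satisfy $\sigma e\in B$.*

*Proof.* Let $\delta=(\log n)^{-1/3}$. Couple two Erdős–Rényi graphs $G_1\subseteq G_2$ with edge probabilities $(1-\delta)\bar d/n$ and $p_2=C\log n/n$, where $C$ is a large constant. By Chernoff bounds, the following hold with probability $1-o(1)$.

- All degrees of $G_2$ lie between $\bar d$ and $2C\log n$.
- $|G_1|=(1-\delta+o(\delta))M$.
- At most $\delta^2n$ vertices have degree below $(1-2\delta)\bar d$ in $G_1$. Indeed, each vertex does so with probability at most $e^{-\delta^2\bar d/3}=o(\delta^2)$.
- Every $U$ spans at most $(|U|^2/n^2+\delta)M$ edges of $G_1$. Indeed, $2^ne^{-\delta^2M/3}\to0$.

Add edges of $G_2$ to $G_1$ until each low-degree vertex has degree at least $\bar d$. This takes $o(\delta M)$ edges. Then add arbitrary edges of $G_2$ until there are exactly $M$. The resulting graph satisfies (a) and (c), and it suffices to check (b) and (d) for $G_2$.

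The probability that some set of size $u$ spans more than $au$ edges of $G_2$ is at most
$$\Big[\frac{en}u\Big(\frac{eup_2}{2a}\Big)^a\Big]^u.$$
For $a=3$ and $u\le\sqrt n$, the bracket is $\tilde O(1/n)$. For $a=\eta\log n$ and $u\le\varepsilon n$, it is $O(2^{-\eta\log n})$, provided $eC\varepsilon\le\eta$. Summing over $u$ proves (b).

Suppose that (d) fails for some $\sigma$ with $n_\sigma=s$. At most $s/2$ pairs containing a moved vertex are fixed by $\sigma$. So there are at least $6s$ offending edges with $\sigma e\ne e$. Each couple $\{e,\sigma e\}$ meets at most two others, so $2s$ of these couples are pairwise disjoint. The probability that this happens for some $\sigma$ is at most
$$\sum_{s\ge2}n^s\binom{sn}{2s}p_2^{4s}\le\sum_{s\ge2}\big(\tilde O(1/n)\big)^s=o(1).\qquad∎$$

The following strict inequality will control permutations close to the identity:
$$\log\frac1{4pq}=\sum_{j\ge1}\frac{\theta^{2j}}j>\sum_{j\ge1}\frac{\theta^{2j}}{2j-1}=\frac{\theta\lambda}2.$$
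It allows us to fix $\eta>0$ such that
$$\Big(\frac2{\theta\lambda}-2\eta\Big)\log\frac1{4pq}>1,\qquad 2\eta\log w\le\frac1{16}.\tag{15}$$
For the rest of this section, $B$ and $\varepsilon$ are given by Lemma 6 for this $\eta$.

**Lemma 7.** *Let $t\in I$ and $Z=\sum_\sigma1_{A_\sigma}$. For some $c_1\in(0,1/2)$,*
$$\mathbb E_\xi[Z(Z-1)]\le(1+\tilde O(n^{-3/4}))\,y^2+O(n^{-c_1})\,y.$$

*Proof.* By symmetry, the left side equals $n!\sum_{\sigma\ne\rm id}\mathbb P_\xi(A_{\rm id}\cap A_\sigma)$. Let $J_\sigma=\{e\in B:\sigma e\in B\}$. Put $m_\sigma=|J_\sigma|=|B\cap\sigma B|$, and let $v_\sigma$ be the number of vertices covered by $J_\sigma$.

We cover the permutations by four classes. The symbols $\mathbb P_\sigma$ and $\mathbb E_\sigma$ refer to a uniform permutation.

*Class 1: $v_\sigma\le\log^3n$.* By (b), estimate (11) applies. Expand
$$w^{m_\sigma}=\sum_{H\subseteq J_\sigma}(w-1)^{|H|}.$$
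Give a connected subgraph of $B$ the weight $2M/n^2$ if it is a single edge, and $(\Delta/n)^{j-1}$ if it has $j\ge3$ vertices. Suppose that $H\subseteq B$ covers at most $\log^3n$ vertices. Counting embeddings along a spanning tree of each component shows that $\mathbb P_\sigma(H\subseteq J_\sigma)$ is at most $1+\tilde O(1/n)$ times the product of the weights of the components of $H$.

There are at most $n\Delta^{2(j-1)}$ connected vertex sets of size $j$. For $j\le\log^3n$, each spans at most $3j$ edges, so the sum of $(w-1)^{|H|}$ over its edge subsets is at most $w^{3j}$. Summing over all collections of components gives
$$\mathbb E_\sigma[w^{m_\sigma};\,v_\sigma\le\log^3n]\le(1+\tilde O(1/n))\exp\Big((w-1)\frac{2M^2}{n^2}+\sum_{j\ge3}nw^{3j}\Big(\frac{\Delta^3}n\Big)^{j-1}\Big).$$
The exponent is $\beta^2+\tilde O(1/n)$. This cancels the factor $e^{-\beta^2}$ in (11), so the class contributes at most $(1+\tilde O(n^{-3/4}))y^2$.

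*Class 2: $\log^3n<v_\sigma\le\varepsilon n$.* If $v_\sigma=v$, then $J_\sigma$ contains a forest with $k=\lceil v/2\rceil$ edges. A forest with $k$ edges and $j\le k$ nontrivial components has at most $n^j\Delta^k$ embeddings in $B$. Each is realized by $\sigma$ with probability at most $(e/n)^{k+j}$. Hence, for every $v>\log^3n$,
$$\mathbb P_\sigma(v_\sigma=v)\le\binom Mk\Big(\frac{e^2\Delta}n\Big)^k\le\Big(\frac{O(\log^2n)}k\Big)^k\le v^{-v/8}.\tag{16}$$
In this class, (b) and (15) give $w^{m_\sigma}\le v^{v/16}$. Markov's inequality and (9) give
$$\mathbb P_\xi(A_{\rm id}\cap A_\sigma)\le e^{\log^2n}w^{m_\sigma}e^{-2\lambda t}=e^{O(\log^2n)}w^{m_\sigma}(y/n!)^2.$$
The contribution is therefore at most
$$y^2e^{O(\log^2n)}\sum_{v>\log^3n}v^{-v/16}\le y^2/n.$$

*Class 3: $v_\sigma>\varepsilon n$ and $n_\sigma>\varepsilon n$.* Fix $n_\sigma=s$, and put
$$x=\max(1-s/n,\ \varepsilon/8)\in[\varepsilon/8,\,1-\varepsilon].$$
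By (16) and the bound $n^s$, there are at most $e^{(1-x+o(1))L}$ such permutations. By (c) and (d), each has $m_\sigma\le(x^2+o(1))M$. Using (4) and (9), their contribution is at most
$$\exp\Big[\Big(2-x-\frac2{1+x^2}+o(1)\Big)L\Big]=\exp\Big[\Big(-\frac{x(1-x)^2}{1+x^2}+o(1)\Big)L\Big].$$
(The same balance between fixed points and correlation is used in [2].) The sum over $s$ is $e^{-\Omega(L)}$. This is at most $y^2/n$, because $y\ge e^{-O(\log^4n)}$.

*Class 4: $0<n_\sigma\le\varepsilon n$.* Let $s=n_\sigma$ and $\ell=M-m_\sigma$. By (a), (b) and (d),
$$\ell\ge(1-o(1))\bar ds-\eta s\log n-7s\ge\Big(\frac2{\theta\lambda}-2\eta\Big)s\log n.$$
Exchanging $B\setminus\sigma B$ with $\sigma B\setminus B$ preserves the law of $G$ under $\mathbb P_\xi$. Therefore
$$\mathbb P_\xi(A_{\rm id}\cap A_\sigma)\le2\,\mathbb P_\xi(A_{\rm id},\ S_{\sigma B}\ge S_B).$$

Condition on $|G|$ and on a value $S_B\ge t$. Then $G\cap B$ and $G\setminus B$ are independent uniform subsets of $B$ and of its complement, with densities $q'\ge q-o(1)$ and $p'=p+o(1)$. By Hoeffding [8, Theorem 4], exponential moments for sampling without replacement are at most those for sampling with replacement. Apply Markov's inequality to $\exp(\frac\lambda2(S_{\sigma B\setminus B}-S_{B\setminus\sigma B}))$. The conditional probability that $S_{\sigma B}\ge S_B$ is at most
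$$\Big[\big(p'e^{\lambda/2}+(1-p')e^{-\lambda/2}\big)\big(q'e^{-\lambda/2}+(1-q')e^{\lambda/2}\big)\Big]^\ell\le(4pq+o(1))^\ell.$$
By (15), this is at most $n^{-(1+c_1)s}$ for some $c_1\in(0,1/2)$. By (10), the class contributes at most $3y\sum_{s\ge2}n^{-c_1s}$. ∎

**Lemma 8.** *The graph $B$ satisfies $\mathbb EX_B\ge g_n-O(n^{-c_1/4})$.*

*Proof.* We have $\{X_B<t\}=\{Z=0\}$ and $\nu=(1+\tilde O(n^{-3/4}))y$. If $y\le n^{c_1/3}$, Lemmas 3 and 7 give
$$\mathbb P_\xi(X_B<t)\le e^{-y}+O(n^{-c_1/3}).\tag{17}$$
Chebyshev's inequality and Lemma 7 give
$$\mathbb P_\xi(X_B<t)\le\tilde O(n^{-3/4})+O(1/y),\tag{18}$$
so (17) also holds when $y>n^{c_1/3}$.

At $t=t_0$ we have $y\ge n$, and (18) yields $\mathbb P(X_B<t_0)\le n^{-2/3}$. In particular, the median of $X_B$ is at least $t_0$. By (6),
$$\mathbb E(t_0-X_B)_+\le n^{-2/3}\sqrt M\log n+8Me^{-(\log^2n)/16}=\tilde O(n^{-1/6}).$$
Average (17) over $\xi$, and apply Lemma 4 with $\Gamma'=\Gamma-D$. Since $D=O(1/n)$ and $|I|=O(\log^4n)$, the lemma follows. ∎

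### 4.5 Proof of Theorem 1

Let $B_1$ be a median and $B_2$ a mean. By Lemma 8, $\mathbb EX_{B_1}\ge g_n-O(n^{-c_1/4})$. We first show the same for $B_2$.

Since $F_2(B)=F_1(B)^2+\operatorname{var}d(B,G)$ and $F_2(B_2)\le F_2(B_1)$,
$$0\le F_1(B_2)-F_1(B_1)\le\frac{\operatorname{var}d(B_1,G)-\operatorname{var}d(B_2,G)}{F_1(B_1)+F_1(B_2)}.\tag{19}$$
The denominator is $\Theta(n^2)$ by (5). Flipping one pair of $G$ changes $d(B,G)$ by at most one, so both variances are at most $N$ by the Efron–Stein inequality. The right side of (19) is thus $O(1)$, and (7) shows that both graphs are admissible.

It now follows from (6) that $\operatorname{var}X_{B_i}=\tilde O(n)$. By the Cauchy–Schwarz inequality,
$$\operatorname{var}d(B_i,G)=\operatorname{var}(|G|-X_{B_i})=Npq+\tilde O(n^{3/2}).$$
The right side of (19) is therefore $\tilde O(n^{-1/2})$.

Hence every mean or median $B$ is admissible and satisfies $\mathbb EX_B\ge g_n-O(n^{-c_1/4})$. Comparison with Lemma 5 proves part 3, and shows that
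$$\frac{\theta^2(|B|-M_*)^2}{8pqM_*}+\frac13(p/2)^{\operatorname{asym}(B)}=O(n^{-c_1/4}).$$
Parts 1 and 2 follow for a sufficiently small $c>0$. ∎

### 4.6 Proof of Theorem 2

Now let $x_e=1$ if $e\in G\triangle T$, and $x_e=-1$ otherwise. Define $S_H$ as before. Then $\mathbb Ee^{\lambda_ex_e}=1$, and
$$F_H-F_1(B)=\mathbb E\max_\sigma S_{\sigma B\triangle T}.\tag{20}$$
We use the following consequence of Jensen's inequality: if $Y_1,\dots,Y_m$ satisfy $\mathbb Ee^{Y_j}\le1$, then $\mathbb E\max_jY_j\le\log m$.

*Proof of (2).* For $s>0$, put $E_s=\{e:1/\lambda_e>s\}$ and $U_s=\{i:1/\lambda_i>s\}$. Then
$$S_{\sigma B\triangle T}=\int_0^\infty\sum_{e\in(\sigma B\triangle T)\cap E_s}\lambda_ex_e\,ds.$$
Both endpoints of a pair in $E_s$ lie in $U_s$. The set $(\sigma B\triangle T)\cap E_s$ is therefore determined by the restriction of $\sigma^{-1}$ to $U_s$, and takes at most $n^{|U_s|}$ values. When $s<1/\lambda_{\max}$, we have $|U_s|=n$ and there are at most $n^n/|\operatorname{Aut}(B)|$ values.

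Move the maximum inside the integral and apply the consequence of Jensen's inequality for each $s$. Since $\int_0^\infty|U_s|\,ds=\sum_i1/\lambda_i$, we obtain (2).

*A matching construction.* We use small disjoint neighborhoods and a random matching, in the spirit of [1, 14]. Fix $\eta\in(0,1)$. Reserve $\lfloor n/\log n\rfloor$ vertices of each block as anchors. Divide the rest of each block into groups of size $m=\lfloor n/\log^3n\rfloor$, ignoring the remainder.

Consider a group $C$. Its vertices share a value $\lambda_i=\lambda_C$, attained on the pairs joining them to some block $V_C$. Put
$$\theta_C=\tanh(\lambda_C/2),\qquad h_C=\Big\lfloor\frac{(1-\eta)\log n}{\theta_C\lambda_C}\Big\rfloor.$$
Choose sets $Q_i$, $i\in C$, each consisting of $h_C$ anchors of $V_C$, and disjoint within the group. Let $H$ consist of all pairs $ij$ with $j\in Q_i$, over all groups, and let $B=T\triangle H$. A permutation that only moves vertices within groups preserves $T$, so it satisfies $\sigma B\triangle T=\sigma H$.

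For $i,i'\in C$, call $(i,i')$ good if $\sum_{j\in Q_i}x_{i'j}\ge\theta_Ch_C$. These $m^2$ events involve disjoint sets of pairs, so they are independent. By Cramér's theorem, each has probability
$$e^{-(\theta_C\lambda_C+o(1))h_C}=n^{-1+\eta+o(1)}\gg\frac{\log m}m.$$
A random bipartite graph on $m+m$ vertices with such an edge probability has a perfect matching with probability $1-o(1)$ [4].

The groups can be permuted separately, and a group always contributes at least $-mh_C$. Thus (20) is at least
$$(1-o(1))\sum_Cm\,\theta_Ch_C=(1-\eta-o(1))\log n\sum_i\frac1{\lambda_i}.$$
As $\eta$ is arbitrary, this and (2) give the asymptotics of $\min F_1$. Inequality (19) and the Efron–Stein bound show again that a mean minimizes $F_1$ up to $O(1)$. The estimate of $F_1(B)$ follows for every mean or median $B$. Substituting it into (2) gives $\log|\operatorname{Aut}(B)|=o(n\log n)$.

*The distance to $T$.* Let $u=\frac12\min_e\lambda_e$. By strict convexity, there is a constant $a>0$ with $\mathbb Ee^{ux_e}\le e^{-a}$ for all $e$. Since $|\sigma B\triangle T|\ge d(B,T)$ for all $\sigma$, identity (20) gives
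$$u\,(F_H-F_1(B))\le\log\frac{n!}{|\operatorname{Aut}(B)|}-a\,d(B,T)\tag{21}$$
for every graph $B$. For a mean or median the left side is positive, so $d(B,T)=O(n\log n)$.

With $k$ blocks, $n!/|\operatorname{Aut}(T)|\le k^n$. Applying (21) to $T$ gives $F_1(T)\ge F_H-O(n)$. By the triangle inequality, every mean or median therefore satisfies
$$d(B,T)\ge F_1(T)-F_1(B)=\Omega(n\log n).\qquad∎$$
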